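\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}

\title{The Marginal-Mode Correction in Modal SARIMA Models:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a seasonal autoregressive integrated moving-average (SARIMA) model with skewed innovations, the most probable future path need not pass through the most probable value at each horizon. Galarza, Mercado Londo\~no and Lachos described the correction that links the two, using theorems of Ibragimov, Wintner and Khintchine and an argument with entire functions.
We prove their result in full without any of these tools and without differentiating a density.
One covariance inequality gives unimodality of the forecast error and uniqueness of its mode at the same time. The cases in which the correction vanishes then follow from symmetry, the definition of the Student-$t$ distribution, and H\"older's inequality.
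We also show that the limiting mode is always unique for Skew-Normal and Skewed Laplace innovations, and that the two-step result holds for Skewed Student-$t$ innovations.
\end{abstract}

\section{Introduction}

A forecaster who reports the most probable outcome must decide whether the outcome is a whole path or a single future value. Under Gaussian innovations the choice is immaterial. Under skewed innovations it matters, because a sum of independent variables with mode zero can have a nonzero mode.

\citet{GML2026} studied this question for the Modal SARIMA model, whose innovations have the two-piece form of \citet{FS1998}. They showed that the usual forecast recursion returns the most probable path. Their main theoretical result, Proposition~6, concerns the correction $\delta_h$ that turns this path into the most probable value at horizon $h$: it states when $\delta_h$ is well defined, gives cases in which it is zero, and identifies its limit.
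Their proof takes unimodality from the theorem of \citet{Ibragimov1956} and rules out a flat top by showing that the density is analytic on each half-line. It treats symmetric innovations through the theorem of \citet{Wintner1938} and Khintchine's representation, and the second horizon by differentiating a convolution.

This paper gives a more direct proof. The main point is that unimodality and uniqueness need not be proved separately, since the convolution of two positive log-concave densities on the line is always \emph{strictly} log-concave.
That convolution preserves log-concavity is classical \citep{Schoenberg1951, Lekkerkerker1953, Ibragimov1956}; \citet{SW2014} review the subject, and \citet{OS2020} study strict concavity properties of convolutions in higher dimensions.
Our calculation is the standard order-two composition argument of total positivity \citep{Karlin1968}, written as Chebyshev's covariance inequality, and we claim no novelty for that device. What we use is that the inequality is automatically strict, because no density is periodic.
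A second observation disposes of the two-step case: rescaling a two-piece normal or Laplace density amounts to raising it to a power, so the claim is an instance of H\"older's inequality.

Section~\ref{sec:skd} lists the properties of the innovations that are needed. Section~\ref{sec:forecast} states the result, compares the two proofs, and gives two extensions. Section~\ref{sec:conclusion} closes with an open question, and Appendix~\ref{app:proofs} contains every proof.

\section{The SKD Family}\label{sec:skd}

Fix $\sigma, \gamma > 0$, and put $\tau = 1/(1+\gamma^2)$ and $\rho_\tau(x) = \max\{\tau x, (\tau-1)x\}$. The skewed distribution (SKD) with mode zero and kernel $g$ has density
\begin{equation}\label{eq:skd}
    f(x) = \frac{4\tau(1-\tau)}{\sigma}\, g\bigl(2\rho_\tau(x/\sigma)\bigr).
\end{equation}
The family has three members. The \textbf{Skew-Normal} (SN) member takes $g$ to be the standard normal density $\varphi$, the \textbf{Skewed Student-$t$} (St) member takes the $t$ density with $\nu$ degrees of freedom, and the \textbf{Skewed Laplace} (SL) member takes $g(x) = \frac12 e^{-|x|}$. The following facts can be read off~\eqref{eq:skd}.
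\begin{enumerate}
    \item[(F1)] The density $f$ is positive and continuous, tends to zero at $\pm\infty$, and has zero as its only maximizer.
    \item[(F2)] With $a = 2$ for SN and $a = 1$ for SL, $f(x) = f(0)\exp\{-2\rho_\tau(x/\sigma)^a\}$. For these members $f$ is therefore log-concave, and for every $k > 0$,
    \[
        f(x/k) = f(0)^{1-r} f(x)^r, \qquad r = k^{-a}.
    \]
    \item[(F3)] If $\gamma = 1$, then $f(x) = g(x/\sigma)/\sigma$ is even. For St it is the density of $\sigma Z/\sqrt{W}$, where $Z \sim N(0,1)$ and $\nu W \sim \chi^2_\nu$ are independent.
\end{enumerate}

\section{Modal Forecasting}\label{sec:forecast}

\subsection{The Model and Its Forecast Error}

In the Modal SARIMA model, the differenced series $w_t$ is the stationary solution of
\begin{equation}\label{eq:model}
    \alpha(B)\,w_t = c + \beta(B)\,\epsilon_t .
\end{equation}
Here $B$ is the backshift operator, and the $\epsilon_t$ are independent with density $f$ and finite variance. The polynomials $\alpha$ and $\beta$ are products of regular and seasonal factors, with constant term one and no zeros in the closed unit disc. The weights defined by $\sum_{j\ge0} \psi_j z^j = \beta(z)/\alpha(z)$ thus satisfy $\psi_0 = 1$ and $\sum_j |\psi_j| < \infty$.

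The recursive forecast $\hat\mu_{T+h|T}$ continues~\eqref{eq:model} beyond time $T$ with all future innovations replaced by zero. Subtracting the two recursions gives
\begin{equation}\label{eq:error}
    w_{T+h} - \hat\mu_{T+h|T} = \sum_{j=0}^{h-1} \psi_j\,\epsilon_{T+h-j},
\end{equation}
which is independent of the observed past. As \citet{GML2026} note, the map from future innovations to future values has unit Jacobian, so the path has conditional density $\prod_h f(\epsilon_{T+h})$ and the recursive forecast is its joint mode. The conditional mode of $w_{T+h}$ alone is $\hat\mu_{T+h|T} + \delta_h$, where $\delta_h$ is the mode of~\eqref{eq:error}.

From here on, $\psi_0 = 1$ and $\psi_1, \psi_2, \ldots$ may be any real numbers. Let $e_0, e_1, \ldots$ be independent with density $f$. The sum $S_h = \sum_{0 \le j < h}\psi_j e_j$ has the law of~\eqref{eq:error}, and its density is
\begin{equation}\label{eq:fh}
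    f_h(x) = \E\{f(x - R_h)\}, \qquad R_h = \sum_{1 \le j < h} \psi_j e_j .
\end{equation}
We allow $h = \infty$ when the series converges almost surely. It does so for the stationary model, where $\sum_j \E|\psi_j e_j| < \infty$. By (F1) and bounded convergence, each $f_h$ is positive and continuous and tends to zero at $\pm\infty$. It therefore has a maximizer, and $\delta_h$ denotes any one of them.

\subsection{The Marginal-Mode Correction}

The following statement contains Proposition~6 of \citet{GML2026}, part by part.

\begin{proposition}[Marginal-mode correction]\label{prop:main}
The densities $f_h$ have the following properties, with $h$ finite.
\begin{enumerate}
    \item[(a)] Under SN or SL innovations, $f_h$ is log-concave, hence unimodal, and has exactly one maximizer.
    \item[(b)] For all three members, zero is the only maximizer of $f_h$ if $h = 1$ or $\gamma = 1$.
    \item[(c)] Under SN or SL innovations with arbitrary $\gamma$, a negative weight $\psi_1$ forces $\delta_2 = 0$.
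    \item[(d)] Suppose that $\sum_j \psi_j e_j$ converges almost surely, as in the stationary model. For all three members, $f_h \to f_\infty$ uniformly. If $f_\infty$ has only one maximizer $\delta_\infty$, then $\delta_h \to \delta_\infty$.
\end{enumerate}
\end{proposition}

The proof uses one auxiliary result, which is also proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Strict log-concavity]\label{prop:strict}
If $u$ and $v$ are log-concave densities that are positive on $\mathbb{R}$, then $u * v$ is positive and strictly log-concave.
\end{proposition}

Neither factor has to be strictly log-concave, which is what allows the SN and SL members to be handled together. For example, two standard Laplace densities have convolution $\frac14(1+|x|)e^{-|x|}$. Positivity cannot be dropped, since two uniform densities of different widths have a convolution with a flat top.

Table~\ref{tab:compare} sets the two proofs side by side. The simplification lies in parts (a)--(c). Part~(d) was already short, and we follow the original argument with uniform continuity in place of a Lipschitz bound.

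\begin{table}[!htbp]
\centering\small
\caption{Ingredients of the two proofs of Proposition~\ref{prop:main}.}
\label{tab:compare}
\smallskip
\begin{tabular}{l p{0.46\textwidth} p{0.38\textwidth}}
\toprule
Part & \citet{GML2026} & This paper \\
\midrule
(a) & Ibragimov's theorem; closure of piecewise entire densities under convolution & Positivity of one covariance \\
(b) & Wintner's theorem; Khintchine's representation; a derivative calculation & Symmetry and (a); definition of the $t$ distribution \\
(c) & Differentiation under the integral; a substitution on each half-line; (a) & H\"older's inequality and (a) \\
(d) & Lipschitz bound on $f$ & Uniform continuity of $f$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two Extensions}

The next result is not needed for Proposition~\ref{prop:main}. Its first part removes the uniqueness hypothesis from~(d) for the log-concave members, and its second part adds the St member to~(c).

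\begin{proposition}[Limiting mode and other kernels]\label{prop:ext}
\leavevmode
\begin{enumerate}
    \item[(a)] Under SN or SL innovations, the density $f_\infty$ in Proposition~\ref{prop:main}(d) has exactly one maximizer, so that $\delta_h$ always converges.
    \item[(b)] Parts (b), (c) and (d) of Proposition~\ref{prop:main} hold whenever the kernel $g$ is a continuous even density that is strictly decreasing on $[0,\infty)$. The densities in parts (b) and (c) are then unimodal.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The properties of the marginal-mode correction follow from elementary inequalities, with no appeal to the theory of unimodal distributions or to analyticity. Since the weights are arbitrary at finite horizons, parts (a)--(c) of Proposition~\ref{prop:main} apply equally to forecasts of the undifferenced series.

For asymmetric St innovations, \citet{GML2026} found the forecast error to be unimodal in all their computations. Proposition~\ref{prop:ext} proves this for $h = 2$ and $\psi_1 < 0$. Whether it holds for all weights and horizons is not part of their proposition, and we do not settle it here.

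\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For~(a), we use induction, starting from $f_1 = f$, (F1) and (F2). If $\psi_h = 0$, then $f_{h+1} = f_h$. Otherwise $f_{h+1}$ is the convolution of $f_h$ with the positive log-concave density of $\psi_h e_h$. It is strictly log-concave by Proposition~\ref{prop:strict}, so its maximizer is unique.

For~(b), the case $h = 1$ is (F1), so let $\gamma = 1$. For SN and SL, $f_h$ is even and has only one maximizer, which must be zero. For St, we use the familiar normal scale mixture (F3) \citep[see][]{AM1974} and write $e_j = \sigma Z_j/\sqrt{W_j}$. Given the $W_j$, the sum $S_h$ is centred normal with variance $V^2 = \sigma^2\sum_{j<h}\psi_j^2/W_j$, so that
\[
    f_h(x) = \E\{V^{-1}\varphi(x/V)\}.
\]
The right-hand side is finite and continuous because $V^{-1} \le \sqrt{W_0}/\sigma$, and it is strictly decreasing in $|x|$.

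For~(c), let $k = -\psi_1 > 0$. By (F2) there are $C, r > 0$ with $f(y/k)/k = C f(y)^r$. H\"older's inequality with exponents $1+r$ and $(1+r)/r$ gives
\[
    f_2(x) = \E\{f(x + k e_1)\} = C\int f(x+y)\,f(y)^r\,dy \;\le\; C\int f(y)^{1+r}\,dy = f_2(0).
\]
Thus zero is a maximizer, and by~(a) there is no other.

For~(d), (F1) shows that $\omega(t) = \sup_x |f(x+t) - f(x)|$ is bounded and tends to zero with $t$. By~\eqref{eq:fh} and bounded convergence,
\[
    \eta_h := \sup_x |f_h(x) - f_\infty(x)| \le \E\{\omega(R_h - R_\infty)\} \to 0 .
\]
Moreover, $f_\infty(\delta_h) \ge \max f_\infty - 2\eta_h$. Since $f_\infty$ is positive and continuous and vanishes at infinity, the sequence $\delta_h$ is bounded and each of its limit points maximizes $f_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Positive log-concave densities are bounded and continuous, so $F = u * v$ is positive and continuous. Fix $x \in \mathbb{R}$ and $t > 0$, and define
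\[
    L(y) = \frac{u(x+t-y)}{u(x-y)}, \qquad M(y) = \frac{v(y-t)}{v(y)} .
\]
Both ratios are nondecreasing in $y$, because a concave function has nonincreasing increments. Neither is constant: a density proportional to one of its own translates equals that translate, by integration, and a density cannot be periodic.

Let $U$ and $U'$ be independent with density $y \mapsto u(x-y)\,v(y)/F(x)$. Cancelling the denominators of $L$ and $M$ gives
\[
    \E\{L(U)\} = \frac{F(x+t)}{F(x)}, \qquad
    \E\{M(U)\} = \frac{F(x-t)}{F(x)}, \qquad
    \E\{L(U)M(U)\} = 1 .
\]
Hence
\begin{equation}\label{eq:cov}
    1 - \frac{F(x+t)\,F(x-t)}{F(x)^2}
    = \tfrac12\,\E\bigl[\{L(U) - L(U')\}\{M(U) - M(U')\}\bigr] > 0 .
\end{equation}
Indeed, the product in brackets is never negative, and it is positive when $U$ and $-U'$ are both large enough, an event of positive probability. By~\eqref{eq:cov}, the continuous function $\log F$ is strictly midpoint concave, and therefore strictly concave.
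\end{proof}

This completes the proof of the main result. It remains to prove the extensions.

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
For~(a), if $\psi_j = 0$ for all $j \ge 1$, then $f_\infty = f$. Otherwise let $i \ge 1$ be the first index with $\psi_i \ne 0$. Then $R_\infty/\psi_i$ is a series of the same form as $S_\infty$, with leading weight one. Its density is positive by~\eqref{eq:fh}. By parts (a) and (d) of Proposition~\ref{prop:main}, it is a limit of log-concave densities and so is log-concave. Proposition~\ref{prop:strict}, applied to the densities of $e_0$ and $R_\infty$, shows that $f_\infty$ is strictly log-concave.

For~(b), such a kernel still gives (F1), which is all that was used for $h = 1$ and for part~(d). The rest follows from the classical decomposition into level sets, as used by \citet{Anderson1955}. Let $\mathcal{C}$ be the class of continuous densities $u$ whose only maximizer is zero and whose level sets $\{u > s\}$, $0 < s < u(0)$, are positive multiples of the interval $(-\tau, 1-\tau)$. By~\eqref{eq:skd}, $\mathcal{C}$ contains $f(\cdot/k)/k$ for every $k > 0$. For $u, v \in \mathcal{C}$, Tonelli's theorem gives
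\[
    G(x) := \int u(x+y)\,v(y)\,dy
    = \int_0^{u(0)}\!\!\int_0^{v(0)} \operatorname{length}\bigl((\{u > s\} - x) \cap \{v > t\}\bigr)\,dt\,ds .
\]
The two intervals are nested when $x = 0$, so their overlap does not increase as $x$ moves away from zero in either direction. Thus $G$ is unimodal about zero. For fixed $x \neq 0$, the intervals are disjoint once $s$ and $t$ are close enough to $u(0)$ and $v(0)$, because the level sets shrink to $\{0\}$. Hence $G(x) < G(0)$.

If $\psi_1 = -k < 0$, the choice $u = f$ and $v = f(\cdot/k)/k$ gives $G = f_2$, which proves part~(c). If $\gamma = 1$, the members of $\mathcal{C}$ are even. Then $u * v = G$ is continuous, even and unimodal with zero as its only maximizer, so it belongs to $\mathcal{C}$. Induction over the nonzero weights gives $f_h \in \mathcal{C}$, which proves part~(b).
\end{proof}

\end{document}
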